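# Simultaneous Confidence Corridors after Arbitrary Variable Selection in Generalized Additive Models: The Exact Minimax Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous confidence corridors (SCCs) for a generalized additive model (GAM) are usually drawn after its variables have been selected. We determine what this costs when an arbitrary, undisclosed rule uses a fixed fraction $\lambda$ of the $n$ observations to choose among $M$ candidate models. Each candidate has bounded dimension, a regular design and components with Lipschitz derivatives. We construct a corridor that reuses the selection sample through a nonlinear correction, and we compute its asymptotic width. For the logistic link and candidates with distinct variables of interest, this width is minimax, including the constant. In that setting, if $M\ge n^{2/5}$ and $\log M=n^{o(1)}$, selection costs nothing asymptotically if and only if $\lambda\le3/4$. Data splitting becomes minimax only when $\log M\ge n^{1/5-o(1)}$. Strictly below the critical fraction, an undersmoothed version with the classical full-sample width has asymptotically exact coverage, conditionally on the whole selection sample.

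**Keywords:** Confidence corridor; Data splitting; Extreme value; Generalized additive model; Minimax constant; Post-selection inference.

**JEL Classification:** C14; C35; C52.

## 1 INTRODUCTION

The generalized additive model of Hastie and Tibshirani (1990) describes a response $Y$ through one smooth curve for each predictor:

$$\mathsf E(Y|\mathbf X)=b'\{m(\mathbf X)\},\qquad m(\mathbf X)=c+\sum\nolimits_{l=1}^d m_l(X_l),\qquad \mathsf E\,m_l(X_l)=0, \tag{1}$$

with a known inverse link $b'$. An analysis typically has two steps. A few predictors are chosen from a long list, and their curves are then plotted with SCCs.

Zheng, Liu, Yang and Härdle (2014), hereafter ZLYH, supplied tools for both steps. They proposed a consistent BIC, and an SCC built on the spline-backfitted kernel (SBK) estimator of Liu, Yang and Härdle (2013). In a study of corporate default, they selected three of fourteen rating factors and drew corridors for those three. Their theory treats the two steps separately, and consistent selection does not by itself make later inference uniformly valid (Leeb and Pötscher 2005). Later work on inference in additive models, such as Gregory, Mammen and Wahl (2021), Bach et al. (2020) and Kim and Choi (2026), concerns components named in advance.

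Two standard remedies work for every selection rule. Data splitting (Cox 1975; Rinaldo, Wasserman and G'Sell 2019) discards the observations used for selection. Simultaneous inference (Berk et al. 2013; Bachoc, Preinerstorfer and Steinberger 2020) keeps them, but pays for every model that might have been chosen. Data carving (Fithian, Sun and Taylor 2014) recovers part of the loss when the rule is known. Other methods limit the information that selection may extract (Dwork et al. 2015; Zrnic and Jordan 2023; Banerjee 2026). Goeman and Solari (2022) show that conditional procedures can often be improved, and Neufeld, Perry and Witten (2026) review the area. To our knowledge, the smallest possible width of a corridor after arbitrary selection has not been found, even for univariate curves.

We find this width for candidates of bounded dimension that satisfy the regularity conditions in the Appendix. Suppose that selection uses $\lambda n$ observations, and that the number $M$ of candidates grows faster than any power of $n$ while $\log M=n^{o(1)}$. Then our corridor is as narrow as the minimax corridor for a prespecified model with

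$$\min\{n,\ 4(1-\lambda)n\} \tag{2}$$

observations. Each held-out observation thus counts four times, until the full sample size is reached. In particular, three quarters of the data can be explored freely at no asymptotic cost in width.

The corresponding formula is obtained for every growth exponent of $M$. A matching lower bound holds over all procedures, for the logistic link and candidates with distinct variables of interest. In the regime of (2) the ordinary full-sample corridor can fail completely, however small $\lambda$ is, so a new estimator is needed.

Several ingredients have precedents. The minimax constant without selection is due to Korostelev (1993) and Donoho (1994), and to Gaïffas (2007) in its design-dependent form. Our kernel step is a single Newton step, as in Horowitz and Mammen (2004). In its simplest form, our correction resembles the limited translation rules of Efron and Morris (1971) and Bickel (1984). Training and hold-out estimates are also compared by Dwork et al. (2015). Our counting of exceedances follows the two-level picture of Derrida (1985). The lower bound combines rejection sampling, as used by Harsha et al. (2010), with the boundary for exact support recovery (Genovese et al. 2012).

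Section 2 defines the estimator. Section 3 gives a corridor with exact conditional coverage, and Section 4 determines the minimax width. The assumptions and all proofs are in the Appendix.

## 2 SPLINE-BACKFITTED KERNEL SMOOTHING WITH A HOLD-OUT SAMPLE

Let $(\mathbf Z_i,Y_i)$, $1\le i\le n$, be i.i.d. with law $P$, where $\mathbf Z_i\in[0,1]^{\bar d}$ and $\bar d$ may grow with $n$. A *candidate* is an ordered tuple $\mathbf X$ of at most $d$ distinct coordinates of $\mathbf Z$, with $d$ fixed. Its first entry $X_1$, the *leading variable*, is the one whose curve is to be plotted. The list of candidates is nonrandom.

A candidate need not be correctly specified. Following Stone (1986), its target is the additive function $m$, centered as in (1), for which

$$\xi=Y-b'\{m(\mathbf X)\}\quad\text{satisfies}\quad \mathsf E(\xi|X_l)=0\ \text{ for all } l. \tag{3}$$

When (1) holds, this is the true function. With $f_1$ the density of $X_1$, put

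$$D(x)=f_1(x)\,\mathsf E[b''\{m(\mathbf X)\}|X_1=x],\qquad v(x)=f_1(x)\,\mathsf E(\xi^2|X_1=x).$$

Let $\mathcal P_n$ be the set of laws under which every candidate satisfies Assumptions (A1)–(A5). These require components with Lipschitz derivatives, subexponential responses, a density bounded above and below, and positive Lipschitz functions $D$ and $v$. Corridors are drawn on $\mathcal X_n=[n^{-1/6},1-n^{-1/6}]$.

Fix $\lambda\in(0,1)$. The *selection sample* has indices $\mathcal I_1=\{1,\dots,\lfloor\lambda n\rfloor\}$, and the *hold-out sample* has the remaining indices $\mathcal I_2$. Let $\mathcal F$ be generated by the selection sample and an independent randomization. A *rule* is any $\mathcal F$-measurable choice $\hat k$ from the list. A corridor may use all the data and the value of $\hat k$, but not the rule that produced it.

The size of the list is measured by

$$\ell=\tfrac15\log n,\qquad \kappa=\lim\frac{\log M}{\ell}\in[0,\infty],\qquad \gamma=\lim\frac{\log\log(3M)}{\ell}\in[0,1). \tag{4}$$

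Thus $\gamma=0$ whenever $\kappa<\infty$. Longer lists are treated in Corollary 1.

For a given candidate, let $\mathcal G$ be the space of additive linear splines with $N=\lceil n^{1/5}\rceil$ equally spaced interior knots in each variable. Let $\mathcal G_0=\{g\in\mathcal G:\|g\|_\infty\le(d+1)C_0\}$, where $C_0$ is the constant in the assumptions. The pilot estimator $\check m$ maximizes

$$\widehat L(g)=n^{-1}\sum\nolimits_{i=1}^n[Y_ig(\mathbf X_i)-b\{g(\mathbf X_i)\}]$$

over $\mathcal G_0$. Let $\check m_1$ be its empirically centered first component, and let $\check\xi_i=Y_i-b'\{\check m(\mathbf X_i)\}$. With $K_h=h^{-1}K(\cdot/h)$, set

$$\widehat D(x)=\frac1n\sum_{i=1}^nK_h(X_{i1}-x)\,b''\{\check m(\mathbf X_i)\},\qquad \hat v(x)=\frac1n\sum_{i=1}^nK_h(X_{i1}-x)\,\check\xi_i^2,$$

both truncated to $[C_0^{-1},C_0]$. Define the full-sample variance and its estimate by

$$\sigma_n^2(x)=\frac{\|K\|_2^2\,v(x)}{nhD^2(x)},\qquad \hat\sigma_n^2(x)=\frac{\|K\|_2^2\,\hat v(x)}{nh\widehat D^2(x)}.$$

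Write $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$. The one-step SBK estimators from the two samples are

$$\widehat m_{(j)}(x)=(K_h*\check m_1)(x)+\frac{1}{\lambda_jn\widehat D(x)}\sum_{i\in\mathcal I_j}K_h(X_{i1}-x)\,\check\xi_i,\qquad j=1,2.$$

Their average $\widehat m_{\rm F}=\lambda_1\widehat m_{(1)}+\lambda_2\widehat m_{(2)}$ is the full-sample estimator, which does not depend on the split.

To protect this estimator against selection, put

$$p=\sqrt\lambda,\quad q=\sqrt{1-\lambda},\quad a_1=\sqrt{1+\kappa},\quad a_2=\sqrt\gamma,\quad u=\sqrt{-2\log h}.$$

Let $\rho$ be the unique positive root of

$$(2\rho p-a_1)_+^2+(2\rho q-a_2)_+^2=1, \tag{5}$$

and define

$$\zeta(t)=\min\Big\{\frac{a_1-qt}{p},\frac{a_2+pt}{q}\Big\},\qquad s(t)=\operatorname{sign}(t)\,\{\zeta(|t|)-\rho\}_+ .$$

The *guarded SBK estimator* is

$$\widehat m_{\rm G}(x)=\widehat m_{\rm F}(x)-u\hat\sigma_n(x)\,s\!\left[\frac{pq\{\widehat m_{(1)}(x)-\widehat m_{(2)}(x)\}}{u\hat\sigma_n(x)}\right]. \tag{6}$$

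The idea behind (6) is as follows. There are about $1/h$ kernel windows, and selection can produce unusually large errors in only a small fraction of them. In those windows the two samples disagree. In the windows that produce the ordinary maximal deviation, the two samples err by nearly the same amount. The correction acts on the first kind of window and leaves the second kind unchanged.

## 3 GAM INFERENCE VIA SCC AFTER SELECTION

In this section we show that the guarded estimator can be used with the classical critical value.

### 3.1 Main Results

Solving (5) shows that $\rho<1$ if and only if $\lambda<\lambda^*$, and that $\rho\le1$ if and only if $\lambda\le\lambda^*$, where

$$\lambda^*=\begin{cases}\dfrac{(4+\kappa)^2}{16(1+\kappa)},&0\le\kappa\le2,\\[2mm] 3/4,&2\le\kappa\le\infty,\ \gamma=0,\\[1mm] 1-(1+\sqrt\gamma)^2/4,&0<\gamma<1.\end{cases} \tag{7}$$

The extreme value quantile of Bickel and Rosenblatt (1973), also used by ZLYH, is

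$$Q_h(\alpha)=u+u^{-1}\left[\log\frac{\|K'\|_2}{2\pi\|K\|_2}-\log\{-\tfrac12\log(1-\alpha)\}\right].$$

In the statements of Sections 3 and 4, targets and estimators refer to the selected candidate $\hat k$.

**Theorem 1.** *Assume (A1)–(A7), and let the list have at most $M$ members. Let $\lambda<\lambda^*$, $\alpha\in(0,1)$ and $h=n^{-1/5}(\log n)^{-\delta}$ with $\delta>1$. Then*

$$\sup_{P\in\mathcal P_n}\sup_{\hat k}\ \mathsf E\left|\,\mathrm P\Big\{\sup_{x\in\mathcal X_n}\frac{|\widehat m_{\rm G}(x)-m_1(x)|}{\hat\sigma_n(x)}\le Q_h(\alpha)\,\Big|\,\mathcal F\Big\}-(1-\alpha)\right|\to0 .$$

The corridor $\widehat m_{\rm G}\pm\hat\sigma_nQ_h(\alpha)$ therefore has the width one would report from all $n$ observations had there been no selection. Only its center is changed. For long lists that change cannot be omitted.

**Proposition 1.** *Assume (A1)–(A7) with the logistic link and $\kappa=\infty$. Let the list consist of $M$ candidates with distinct leading variables, and take $h$ as in Theorem 1. For every $\lambda\in(0,1)$ and every constant $C$, there are laws in $\mathcal P_n$ and rules under which the coverage of $\widehat m_{\rm F}\pm C\hat\sigma_nQ_h(\alpha)$ tends to zero.*

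### 3.2 Implementation

Only the selected candidate has to be fitted, and only an upper bound on the length of the list is needed. The choice $\kappa=\infty$, $\gamma=0$ covers every list with $\log M=n^{o(1)}$. It gives $\rho=1/(2q)$, and (6) becomes

$$\widehat m_{\rm G}=\operatorname{median}\Big\{\widehat m_{(2)}-\frac{u\hat\sigma_n}{2q},\ \ \widehat m_{\rm F},\ \ \widehat m_{(2)}+\frac{u\hat\sigma_n}{2q}\Big\}.$$

To first order, $u\hat\sigma_n/q$ is the half-width of the hold-out corridor. One therefore shrinks the hold-out corridor by one half, moves the full-sample curve into it, and draws the full-sample corridor around the result. By Theorem 1, this is valid for every $\lambda<3/4$.

## 4 MINIMAX WIDTH AFTER SELECTION

In this section we determine the smallest attainable width for all $\lambda\in(0,1)$.

### 4.1 Main Results

Let $\Sigma$ be the class of functions on $\mathbb R$ with a 1-Lipschitz derivative. Let $\psi$ minimize $\|\psi\|_2$ subject to $\psi\in\Sigma$ and $\psi(0)=1$. This minimizer exists, is even and has compact support (Leonov 1999; see also Gaïffas 2007). With $L$ the Lipschitz constant in (A1), the minimax half-width without selection is

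$$w_n(x)=L^{1/5}\left\{\frac{2\,v(x)\log n}{5\,\|\psi\|_2^2\,D^2(x)\,n}\right\}^{2/5}.$$

Define $\bar\rho=\max(1,\rho)$ and the *efficiency* $\mathcal E=\bar\rho^{-2}$. The next two theorems show that selection replaces $n$ by $\mathcal En$.

**Theorem 2.** *Assume (A1)–(A5) and (A7), and let the list have at most $M$ members. Let $\widehat m^*$ and $\hat w$ be as in Section 4.2. For every $\varepsilon>0$, with probability tending to one uniformly over $P\in\mathcal P_n$ and all rules,*

$$|\widehat m^*(x)-m_1(x)|\le(1+\varepsilon)\hat w(x)\quad\text{and}\quad \hat w(x)\le(1+\varepsilon)\,\mathcal E^{-2/5}w_n(x)\qquad\text{for all }x\in\mathcal X_n .$$

**Theorem 3.** *Let the link be logistic. Suppose that the list contains $M$ candidates with distinct leading variables, and possibly others, where $M$ satisfies (A7). For every $\varepsilon\in(0,1)$,*

$$\sup_{\widetilde m}\ \inf_{P\in\mathcal P_n}\ \inf_{\hat k}\ \mathrm P\big\{|\widetilde m(x)-m_1(x)|\le(1-\varepsilon)\,\mathcal E^{-2/5}w_n(x)\ \text{ for all }x\in\mathcal X_n\big\}\to0,$$

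*where $\widetilde m$ ranges over all estimators based on the $n$ observations and $\hat k$. This remains true if $P$ is restricted to laws under which every candidate is a correctly specified logistic GAM.*

Theorem 3 applies to the midline of any corridor, including one of random width. Hence a corridor with uniform asymptotic coverage $1-\alpha$ must, for some law and rule, exceed the stated half-width somewhere with probability at least $1-\alpha-o(1)$. The theorem makes no claim about corridors tailored to one disclosed rule.

From (5), the efficiency is explicitly

$$\mathcal E=\begin{cases}\min\Big\{1,\ \dfrac{4(1-\lambda)}{(1+\sqrt\gamma)^2}\Big\},&\dfrac{\lambda}{1-\lambda}\le1+\kappa,\\[3mm] \min\Big\{1,\ 4\Big[\sqrt{\lambda(1+\kappa)}+\sqrt{1-(1-\lambda)(1+\kappa)}\Big]^{-2}\Big\},&\text{otherwise.}\end{cases}$$

This gives (2) when $\kappa=\infty$ and $\gamma=0$.

**Corollary 1.** *Let the link be logistic, let the list consist of all tuples of at most $d$ of the $\bar d$ predictors, and consider corridors that are valid uniformly over $\mathcal P_n$ and all rules.*

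*(i) If $\bar d\ge n^{2/5}$ and $\log\bar d=n^{o(1)}$, the asymptotic minimax half-width equals $w_n$ if and only if $\lambda\le3/4$.*

*(ii) If $\log\bar d\le n^{1/5-\eta}$ for some $\eta>0$, the half-width $(1-\lambda)^{-2/5}w_n$ of data splitting is not asymptotically minimax. If $\log\bar d\ge n^{1/5-o(1)}$, it is.*

| $M$ | $\lambda^*$ | $\lambda=0.5$ | $\lambda=0.75$ | $\lambda=0.9$ |
|---|---|---|---|---|
| $n^{1/5}$ | $25/32$ | 1 | 1 | 0.80 |
| $n$ | $3/4$ | 1 | 1 | 0.46 |
| $n^{\log n}$ | $3/4$ | 1 | 1 | 0.40 |
| $\exp(n^{1/20})$ | $7/16$ | 0.89 | 0.44 | 0.18 |
| Data splitting, any $M$ | – | 0.50 | 0.25 | 0.10 |

Table 1: The critical fraction $\lambda^*$ and the asymptotic efficiency $\mathcal E$, computed from (5) and (7).

### 4.2 Implementation

Take for $K$ the kernel $\psi/\int\psi$, rescaled to have support in $[-1,1]$. Put $B_K=\sup_{g\in\Sigma}|\int Kg-g(0)|$. With $J_n=\lceil\log\log n\rceil$, let

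$$\mathcal H_n=\{jJ_n^{-1}(\log n/n)^{1/5}:1\le j\le J_n^2\}.$$

At each $x$, choose $h\in\mathcal H_n$ to minimize

$$\hat w_h(x)=\bar\rho\,u\,\hat\sigma_n(x)+B_KLh^2 .$$

Let $\hat w(x)$ be the minimum, and let $\widehat m^*(x)$ be the estimator (6) at the minimizing bandwidth. The corridor is $\widehat m^*\pm(1+\varepsilon)\hat w$. It uses $L$ and $C_0$, and we do not address adaptation to them.

## APPENDIX

Fix $d$, $L>0$ and $C_0\ge5$. Assumptions (A1)–(A5) are imposed on every candidate.

(A1) *There is an additive $m$ satisfying (3), with $\mathsf E\,m_l(X_l)=0$, $|c|\le C_0$, $\|m_l\|_\infty\le C_0$, and each $m_l'$ Lipschitz with constant $L$.*

(A2) *The fixed function $b$ belongs to $C^3(\mathbb R)$, and $b''>0$.*

(A3) $\mathsf E\{\exp(|Y|/C_0)\,|\,\mathbf X\}\le C_0$.

(A4) *$\mathbf X$ has a density on its unit cube with values in $[C_0^{-1},C_0]$.*

(A5) *$D$ and $v$ take values in $[C_0^{-1},C_0]$ and are Lipschitz with constant $C_0$.*

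(A6) *$K$ is even and Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$, and integrates to one. The bandwidth satisfies $h=n^{-1/5+o(1)}$.*

(A7) *The limits in (4) exist, and $\gamma<1$.*

Below, $C$ and $c$ are generic positive constants. All bounds are uniform over $\mathcal P_n$, candidates and $x\in\mathcal X_n$. We write $\mathsf E_n$ for the sample mean.

A statement about a fixed candidate holds *with overwhelming probability* if it fails with probability $O(e^{-N})$. By (A7), $Me^{-N}$ decays faster than any power of $n$. Such a statement therefore holds for all of at most $M$ candidates at once, and so for the selected one.

### A.1. Preliminaries

Until (A.5), the candidate is fixed and (A1)–(A7) are in force.

**Lemma A.1.** *With overwhelming probability,*

$$\|\check m-m\|_2+\|\check m_1-m_1\|_2\le Cn^{-2/5},\qquad \|\check m-m\|_\infty+\|\check m_1-m_1\|_\infty\le Cn^{-3/10}.$$

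PROOF. By (A4), the $L_2(P)$ norm is equivalent to the Lebesgue norm, in which components with zero integral are orthogonal. Hence $\|g\|_\infty\le CN^{1/2}\|g\|_2$ on $\mathcal G$, a space of dimension $O(N)$. The componentwise linear interpolant $g^*$ of $m$ lies in $\mathcal G_0$, and $\|g^*-m\|_\infty\le CN^{-2}$.

Apply Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathcal G$, which has at most $e^{CN}$ points. With overwhelming probability, all $g\in\mathcal G$ with $\|g\|_2=1$ satisfy

$$|\mathsf E_ng^2-1|\le CNn^{-1/2},\qquad |(\mathsf E_n-\mathsf E)[\{Y-b'(g^*)\}g]|\le C(N/n)^{1/2}.$$

By (3), $|\mathsf E[\{Y-b'(g^*)\}g]|\le CN^{-2}$ for these $g$. Since $b''$ is bounded below on compact sets,

$$0\le\widehat L(\check m)-\widehat L(g^*)\le Cn^{-2/5}\|\check m-g^*\|_2-c\|\check m-g^*\|_2^2 .$$

Thus $\|\check m-g^*\|_2\le Cn^{-2/5}$.

Write $\check m_1-g_1^*=g_0+a$, with $\int g_0=0$ and $a$ constant. Orthogonality gives $\|g_0\|_2\le Cn^{-2/5}$. Empirical centering gives $a=-\mathsf E_ng_1^*-\mathsf E_ng_0$. This is $O(n^{-2/5})$ with overwhelming probability, by Hoeffding's inequality for $\mathsf E_nm_1$ and the bound on $\mathsf E_ng_0^2$. The supremum bounds follow from $\|g\|_\infty\le CN^{1/2}\|g\|_2$. ∎

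Define the standardized noise processes

$$U_j(x)=\{\lambda_jnh\|K\|_2^2\,v(x)\}^{-1/2}\sum_{i\in\mathcal I_j}K\{(X_{i1}-x)/h\}\,\xi_i,$$

and write $U=U_1$, $V=U_2$ and $\bar U=pU+qV$. For $y\in\mathbb R^2$, put

$$z=py_1+qy_2,\qquad t=qy_1-py_2,\qquad \Gamma(y)=z-s(t).$$

Note that $a_2<\rho q$. This is clear if $a_2=0$. Otherwise $a_1=\infty$ and $\rho q=(1+a_2)/2$. Consequently $s$ vanishes near zero, and both $s$ and $\Gamma$ are Lipschitz.

**Lemma A.2.** *With overwhelming probability, $|\hat\sigma_n/\sigma_n-1|\le n^{-1/5+o(1)}$ and*

$$\widehat m_{(j)}=K_h*m_1+\lambda_j^{-1/2}\sigma_nU_j+O(n^{-2/5}), \tag{A.1}$$

$$\widehat m_{\rm G}=K_h*m_1+u\sigma_n\,\Gamma(U/u,V/u)+O(n^{-2/5}). \tag{A.2}$$

PROOF. All bounds in this proof hold with overwhelming probability. By (A3), $\max_i|\xi_i|\le CN$. Uniformity in $x$ then follows from grids of mesh $n^{-2}$. Abbreviate $K_h(X_1-x)$ to $K_h$.

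Bernstein's inequality gives $\mathsf E_n\{|K_h|(1+|\xi|)\}\le C$ and

$$|\sigma_nU_j|+|(\mathsf E_n-\mathsf E)\{K_hb''(m)\}|\le C\{N/(nh)\}^{1/2}=n^{-3/10+o(1)}.$$

After truncating $\xi$ at $CN$, which changes the mean by an exponentially small amount, it also gives

$$|(\mathsf E_n-\mathsf E)(K_h\xi^2)|\le C\{N/(nh)\}^{1/2}+CN^3/(nh)=n^{-1/5+o(1)}.$$

Together with Lemma A.1 and (A5), these bounds yield $|\widehat D-D|+|\hat v-v|\le n^{-1/5+o(1)}$. This proves the first claim.

Next consider

$$R_j(x,g)=(\lambda_jn)^{-1}\sum_{i\in\mathcal I_j}K_h(X_{i1}-x)\,[b'\{m(\mathbf X_i)\}-b'\{g(\mathbf X_i)\}]$$

for $g\in\mathcal G_0$ with $\|g-m\|_\infty\le Cn^{-3/10}$. These $g$ have an $n^{-2}$-net in supremum norm with at most $e^{CN\log n}$ points. Bernstein's inequality on this net and Taylor's formula give, uniformly in $g$,

$$R_j(x,g)=\mathsf E\{K_hb''(m)(m-g)\}+O(n^{-3/5+o(1)}).$$

Take $g=\check m$ and write $m-\check m=\Delta_1+\Delta_-$, where $\Delta_1=m_1-\check m_1$. The function $\Delta_-$ does not involve $x_1$. By (A4), its contribution is at most $C\|K\|_1\|\Delta_-\|_2=O(n^{-2/5})$. The contribution of $\Delta_1$ is

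$$\int K_h(y-x)D(y)\Delta_1(y)\,dy=D(x)(K_h*\Delta_1)(x)+O(hn^{-3/10}).$$

Now

$$\widehat m_{(j)}=K_h*\check m_1+\{D\lambda_j^{-1/2}\sigma_nU_j+R_j(\cdot,\check m)\}/\widehat D .$$

Replacing $\widehat D$ by $D$ costs $n^{-1/2+o(1)}$, and (A.1) follows.

Finally, the map $y\mapsto\sigma s(y/\sigma)$ is Lipschitz uniformly in $\sigma>0$, and

$$|\sigma's(y/\sigma')-\sigma s(y/\sigma)|\le C|y|\,|\sigma'/\sigma-1|.$$

Since $|\widehat m_{(1)}-\widehat m_{(2)}|\le n^{-3/10+o(1)}$, equation (A.2) follows from (A.1) and (6). ∎

Let $\mathcal B$ be the closed unit disc, let $\mathcal R=\{y\in\mathbb R^2:|y_1|\le a_1,\ |y_2|\le a_2\}$, and let $\mathcal K=\mathcal B\cup\mathcal R$. A superscript $\epsilon$ denotes an $\epsilon$-neighborhood.

**Lemma A.3.** *$|\Gamma|\le\rho$ on $\mathcal R$, and $|\Gamma|\le\max(|z|,\rho)$ on $\mathcal B$.*

PROOF. Since $\Gamma$ is odd, we may assume $t\ge0$. Then $\Gamma=\min\{z,\ z-\zeta(t)+\rho\}$. Because $y_1=pz+qt$ and $y_2=qz-pt$, the inequality $z\le\zeta(t)$ is equivalent to the pair $y_1\le a_1$, $y_2\le a_2$.

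On $\mathcal R$ this gives $\Gamma\le\rho$. There we also have $z\ge(pt-a_2)/q\ge-\rho$ and $\zeta(t)-z\le2a_2/q\le2\rho$. Hence $\Gamma\ge-\rho$.

On $\mathcal B$, put $r=\zeta(t)-z$. Then $y_1+rp\le a_1$ and $y_2+rq\le a_2$, so

$$(rp-a_1)_+^2+(rq-a_2)_+^2\le y_1^2+y_2^2\le1 .$$

By (5), $r\le2\rho$. Therefore $\min(z,-\rho)\le\Gamma\le z$. ∎

Let $\mathbb X=(X_{11},\dots,X_{n1})$, and let $\mathrm P_{\mathbb X}$ denote probability conditional on $\mathbb X$. Under $\mathrm P_{\mathbb X}$ the $\xi_i$ are independent and centered, with uniformly bounded moments of each order. In particular $U$ and $V$ are independent. So are the restrictions of $(U,V)$ to sets that are at least $2h$ apart.

Call $\mathbb X$ *regular* if

$$\sup_{0\le y\le1}\Big|\sum_{i\in\mathcal I_j}\mathsf E(\xi_i^2|X_{i1})\,1(X_{i1}\le y)-\lambda_jn\int_0^yv\Big|\le Cn^{3/5},\qquad j=1,2.$$

For large $C$, this holds with overwhelming probability, by Hoeffding's inequality on a grid and monotonicity in $y$. Partition $\mathcal X_n$ into consecutive intervals $I_1,I_2,\dots$ with lengths between $2h$ and $4h$.

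**Lemma A.4.** *Uniformly over regular $\mathbb X$ and over $i$, for fixed $y\ge0$ and $\alpha\in(0,1)$,*

$$\mathrm P_{\mathbb X}\{\sup\nolimits_{I_i}|U_j|\ge yu\}\le h^{y^2-o(1)},\qquad j=1,2, \tag{A.3}$$

$$\mathrm P_{\mathbb X}\{\sup\nolimits_{\mathcal X_n}|\bar U|\le Q_h(\alpha)\}\to1-\alpha. \tag{A.4}$$

PROOF. We use the following theorem of Sakhanenko (1985); see also Shao (1995). For $r>2$, independent centered variables $\xi_i$ can be coupled with independent centered normal variables $\eta_i$ of the same variances so that

$$\mathsf E\max_k\Big|\sum_{i\le k}(\xi_i-\eta_i)\Big|^r\le C_r\sum_i\mathsf E|\xi_i|^r .$$

Fix $A>0$. Order the indices in $\mathcal I_j$ by $X_{i1}$, apply this theorem with large $r$, and embed the normal partial sums in a Wiener process. Regularity and the Gaussian bound for increments over time $Cn^{3/5}$ give a Wiener process $W$ with

$$\sup_y\Big|\sum_{i\in\mathcal I_j}\xi_i1(X_{i1}\le y)-(\lambda_jn)^{1/2}\int_0^yv^{1/2}dW\Big|\le Cn^{3/10}\log n,\qquad \sup_{[0,1]}|W|\le\log n,$$

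outside an event of probability $O(n^{-A})$. By integration by parts, $U_j(x)$ is then within $n^{-1/10+o(1)}$ of

$$\|K\|_2^{-1}h^{-1/2}\int K\{(y-x)/h\}\{v(y)/v(x)\}^{1/2}\,dW(y).$$

Replacing $v(y)/v(x)$ by one changes the integrand by a function of total variation $O(h)$. This costs $O(h^{1/2}\log n)$. Hence $\sup_x|U_j(x)-G(x/h)|\le n^{-1/11}$, where $G$ is a continuous centered stationary Gaussian process with covariance $K*K/\|K\|_2^2$. Coupling the two samples independently gives the same approximation for $\bar U$.

The Borell–Tsirelson–Ibragimov–Sudakov inequality on an interval of length 4 now gives (A.3), since $A$ is arbitrary.

The covariance of $G$ has compact support and equals $1-\|K'\|_2^2\,y^2/(2\|K\|_2^2)+o(y^2)$ near zero. For such a process, the extreme value theorem in Bickel and Rosenblatt (1973, Appendix) gives $\mathrm P\{\sup_{[0,T]}|G|\le Q_h(\alpha)\}\to1-\alpha$ whenever $Th\to1$. As $n^{-1/11}=o(1/u)$, this proves (A.4). ∎

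The next lemma describes which noise values selection can produce.

**Lemma A.5.** *For each $\epsilon>0$ there is $c>0$ such that the following holds for large $n$ and regular $\mathbb X$. Outside a set of paths $U$ of $\mathrm P_{\mathbb X}$-probability at most $n^{-c}/M$,*

$$\mathrm P_{\mathbb X}\big\{(U(x),V(x))/u\notin\mathcal K^\epsilon\text{ for some }x\in\mathcal X_n\,\big|\,U\big\}\le n^{-c}.$$

PROOF. Take $\eta<\epsilon/2$ with $1/\eta$ a positive integer. For $y\in\{0,\eta,\dots,1\}$, let $\nu(y)$ be the number of intervals with $\sup_{I_i}|U|\ge yu$. Put $\beta(y)=\max\{(1-y^2)^{1/2},a_2\}$.

By (A.3), the mean of $\nu(y)$ is at most $h^{y^2-1-o(1)}$. Apply Chernoff's inequality separately to even and odd $i$. It gives

$$\mathrm P_{\mathbb X}\{\nu(y)>h^{-\beta(y)^2-\eta^2/2}\}\le2\exp(-h^{-\gamma-\eta^2/2}/2)\le(nM)^{-1},$$

because $\log M\le h^{-\gamma-o(1)}$. Exclude these finitely many events. If $\kappa<\infty$, also exclude the event $\sup|U|>(a_1+\eta)u$. Its probability is at most $h^{(a_1+\eta)^2-1-o(1)}\le h^\eta/M$.

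Fix a remaining path $U$. By (A.3), the probability that $|V|>\{\beta(y)+\eta\}u$ somewhere on the intervals counted by $\nu(y)$ is at most $h^{\eta^2/2-o(1)}$. Suppose that this happens for no grid value $y$.

Given $x$, let $y$ be the largest grid value not exceeding $|U(x)|/u$. Then $|V(x)|/u\le\beta(y)+\eta$. If $\beta(y)=a_2$, the point $(U(x),V(x))/u$ lies within $2\eta$ of $\mathcal R$. Otherwise $y<1$ and $|U(x)|/u<y+\eta$, so the point lies within $2\eta$ of $\mathcal B$. ∎

It remains to pass from a fixed candidate to the selected one. For candidate $k$, let $A_k$ be an event determined by its processes $(U,V)$. The hold-out sample is independent of $\mathcal F$, and $U$ is $\mathcal F$-measurable. Hence $\mathrm P(A_k|\mathcal F,\mathbb X)=\mathrm P_{\mathbb X}(A_k|U)$, where $\mathbb X$ also refers to candidate $k$.

Suppose that this probability is within $\epsilon$ of a number $\theta\in[0,1]$ outside an event $B_k$. Multiply by $1(\hat k=k)$, apply Jensen's inequality and sum over $k$. For every rule, this gives

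$$\mathsf E\,|\mathrm P(A_{\hat k}|\mathcal F)-\theta|\le\epsilon+\sum\nolimits_k\mathrm P(B_k). \tag{A.5}$$

### A.2. Proof of Theorem 1

Since $K$ is even, $K_h*m_1-m_1=O(h^2)$. Since $\delta>1$, we have $h^2+n^{-2/5}=o(\sigma_n/u)$. Changing $\alpha$ moves $Q_h(\alpha)$ by a nonzero multiple of $1/u$. By Lemma A.2, with overwhelming probability the coverage event therefore lies between two events of the form

$$A=\{\sup\nolimits_x u\,|\Gamma(U(x)/u,V(x)/u)|\le Q\},\qquad Q=Q_h(\alpha),$$

with levels arbitrarily close to the given one.

By (A.5), it suffices to prove the following for every $\alpha$ and $\epsilon'>0$. Uniformly over regular $\mathbb X$, we have $|\mathrm P_{\mathbb X}(A|U)-(1-\alpha)|\le\epsilon'$ outside an event of probability $o(1/M)$.

*Step 1: failure requires a large hold-out error.* As $\rho<1$, we can fix $a\in(a_2,q)$. We claim that for small $\epsilon$, large $n$ and $y\in\mathcal K^\epsilon$,

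$$|\Gamma(y)|>Q/u\iff|z|>Q/u\ \text{ and }\ |y_2|>a. \tag{A.6}$$

Since $Q/u\to1$, both sides are false on $\mathcal R^\epsilon$, by Lemma A.3. On $\mathcal B^\epsilon$, the same lemma shows that either side forces $|z|\ge1-C\epsilon$. Then $y$ is within $C\sqrt\epsilon$ of $\pm(p,q)$, where $s(t)=0$ and $|y_2|>a$. This proves (A.6).

Define

$$F_i=\{|\bar U(x)|>Q\text{ and }|V(x)|>au\text{ for some }x\in I_i\},\qquad F=\bigcup\nolimits_iF_i .$$

By (A.6) and Lemma A.5, we have $|\mathrm P_{\mathbb X}(A|U)-\mathrm P_{\mathbb X}(F^c|U)|\le n^{-c}$ outside an event of probability $o(1/M)$.

*Step 2: the unconditional probability.* Apply Lemma A.5 with $M=1$, for which $\mathcal K=\mathcal B$. With $\mathrm P_{\mathbb X}$-probability tending to one, all the points $(U(x),V(x))/u$ lie in $\mathcal B^\epsilon$. There, $|z|>Q/u$ implies $|y_2|>a$. Hence (A.4) gives $\mathrm P_{\mathbb X}(F^c)\to1-\alpha$.

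The events $F_i$ with even $i$ are independent, as are those with odd $i$. Therefore

$$\sum\nolimits_i\mathrm P_{\mathbb X}(F_i)\le-2\log\mathrm P_{\mathbb X}(F^c)\le C .$$

*Step 3: concentration given $U$.* Put $l=\lceil\log n\rceil$. Some residue class $\mathcal J$ modulo $l$, depending only on $\mathbb X$, satisfies $\sum_{i\in\mathcal J}\mathrm P_{\mathbb X}(F_i)\le C/l$. The other indices form runs of length less than $l$. Let $H_r$ be the union of the $F_i$ over the $r$th run. The events $H_r$ are independent under $\mathrm P_{\mathbb X}$, and also conditionally on $U$.

Each of the families $\{\mathrm P_{\mathbb X}(F_i|U)\}_{i\in\mathcal J}$ and $\{\mathrm P_{\mathbb X}(H_r|U)\}_r$ consists of independent random variables whose means have a bounded sum. Every one of these events requires $|V|>au$ on one of at most $l$ intervals. By (A.3), all the variables are bounded by $b_n=lh^{a^2-o(1)}$, whatever the path $U$.

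By Bernstein's inequality, the sum of each family is within $1/l$ of its mean, except with probability at most $2\exp\{-c/(l^2b_n)\}$. This is $o(1/M)$, because $a^2>\gamma$. Outside the exceptional events,

$$\begin{aligned}\mathrm P_{\mathbb X}(F^c|U)&=\prod\nolimits_r\{1-\mathrm P_{\mathbb X}(H_r|U)\}+o(1)=\exp\Big\{-\sum\nolimits_r\mathrm P_{\mathbb X}(H_r)\Big\}+o(1)\\&=\prod\nolimits_r\{1-\mathrm P_{\mathbb X}(H_r)\}+o(1)=\mathrm P_{\mathbb X}(F^c)+o(1).\end{aligned}$$

Steps 1 and 2 complete the proof. ∎

### A.3. Proof of Theorem 2

Every sequence $h\in\mathcal H_n$ satisfies (A6) and $n^{-2/5}=o(u\sigma_n)$. By Lemma A.3, $|\Gamma|\le\bar\rho+C\epsilon$ on $\mathcal K^\epsilon$. Combine this with Lemmas A.2 and A.5 and with (A.5), taking $\epsilon$ small. For the selected candidate, with probability $1-O(n^{-c})$,

$$|\widehat m_{\rm G}-K_h*m_1|\le(1+\varepsilon)\bar\rho\,u\hat\sigma_n\quad\text{on }\mathcal X_n .$$

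A union bound makes this hold for all $h\in\mathcal H_n$ at once. Since $|K_h*m_1-m_1|\le B_KLh^2$, the first assertion follows.

For the second assertion, minimality of $\psi$ and convexity give $\int\psi g\ge\|\psi\|_2^2$ for all $g\in\Sigma\cap L_2$ with $g(0)=1$. Any $g\in\Sigma$ can be changed outside a given bounded interval to a compactly supported member of $\Sigma$. The restriction to $L_2$ can therefore be dropped.

Apply the inequality to $1\pm\{g-g(0)\}$, and put $\mu=\int\psi$. This gives $\mu\ge\|\psi\|_2^2$ and

$$\Big|\mu^{-1}\int\psi g-g(0)\Big|\le1-\|\psi\|_2^2/\mu,\qquad g\in\Sigma .$$

Rescaling the kernel only multiplies the bandwidth by a constant, so we may compute with $K=\psi/\mu$. Since $u^2\sim2\ell$ and $\hat\sigma_n\sim\sigma_n$,

$$\hat w_h(x)\le\{1+o(1)\}\left[\frac{\bar\rho\,\|\psi\|_2}{\mu D(x)}\Big\{\frac{2\ell\,v(x)}{nh}\Big\}^{1/2}+Lh^2\Big(1-\frac{\|\psi\|_2^2}{\mu}\Big)\right].$$

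At $h^5=2\bar\rho^2\ell\,v(x)/\{nL^2\|\psi\|_2^2D^2(x)\}$, the bracket equals $Lh^2=\bar\rho^{4/5}w_n(x)$. By (A5), the grid $\mathcal H_n$ approximates the required bandwidth with relative error $o(1)$, uniformly in $x$. ∎

### A.4. Proof of Theorem 3

*The laws.* Fix $0<r<\bar\rho$ and $0<L'<L$. Subtract from $\psi$ a wide, low, smooth bump that has the same integral and disjoint support. This gives a compactly supported $\phi\in\Sigma$ with $\phi(0)=1$ and $\int\phi=0$, and with $\|\phi\|_2$ as close to $\|\psi\|_2$ as desired. Put

$$\phi_j(x)=\tfrac12L'h^2\phi\{(x-x_j)/h\},\qquad\text{with $h$ defined by }\ n\|\phi_j\|_2^2=2r^2\ell .$$

Place the supports of the $\phi_j$ in $J\asymp1/h$ disjoint cells of equal length inside $[1/4,3/4]$. Note that $J=e^{\{1+o(1)\}\ell}$. For $\omega\in\{\pm1\}^J$, let $\phi_\omega=\sum_j\omega_j\phi_j$.

Number the $M$ candidates with distinct leading variables as $1,\dots,M$. Given sign vectors $\omega^{(1)},\dots,\omega^{(M)}$, define a law as follows. The response $Y\in\{0,1\}$ is a fair coin, and the coordinates of $\mathbf Z$ are independent given $Y$. The leading variable of candidate $k$ has conditional density $1+(2Y-1)\phi_{\omega^{(k)}}$. All other coordinates are uniform.

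By Bayes' formula, every tuple of coordinates obeys an exact logistic GAM. Its components are zero or of the form

$$\log\frac{1+\phi_\omega}{1-\phi_\omega}-\int_0^1\log\frac{1+\phi_\omega}{1-\phi_\omega},$$

where the integral is $O(h^6)$. Their derivatives have Lipschitz constant at most $L'+o(1)$. The design densities tend uniformly to one. The functions $D=v$ tend uniformly to $1/4$, with Lipschitz constants tending to zero. These laws therefore belong to $\mathcal P_n$ for large $n$.

For candidate $k$ we have $m_1(x_j)=\omega_j^{(k)}L'h^2\{1+o(1)\}$, where

$$L'h^2=(L')^{1/5}\{8r^2\ell/(n\|\phi\|_2^2)\}^{2/5}.$$

Take $r$, $L'$ and $\|\phi\|_2$ close enough to $\bar\rho$, $L$ and $\|\psi\|_2$. Then the event in the theorem implies that the signs of $\widetilde m(x_j)$ recover all of $\omega^{(\hat k)}$.

Give all the signs independent uniform priors. It suffices to construct, for each value of the signs, a rule such that the prior probability of recovery tends to zero uniformly over estimators.

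*One variable.* For $\theta_1,\dots,\theta_J\in[-1,1]^2$, consider $n$ independent pairs $(X_i,Y_i)$. For $i\in\mathcal I_l$, $l=1,2$, the pair has density $1+(2y-1)\sum_j\theta_{jl}\phi_j(x)$ relative to the product of the uniform law and a fair coin.

Since $\int\phi_j=0$, the law of the responses and of the cell memberships does not depend on the $\theta_j$. With probability tending to one, every cell count in each sample is within a factor $1\pm1/\log n$ of its mean. Condition on such memberships. The cells are then independent, and the law $\mathrm P^j_\theta$ of cell $j$ depends only on $\theta=\theta_j$. Put

$$\Delta(\theta,\theta')=r\,\big\|\operatorname{diag}(p,q)\,(\theta-\theta')\big\|,$$

with the Euclidean norm.

As $\|\phi_j\|_\infty\to0$, Taylor's formula shows that under $\mathrm P^j_\theta$ the log-likelihood ratio against $\mathrm P^j_{\theta'}$ has mean $\{\Delta^2(\theta,\theta')+o(1)\}\ell$ and variance $O(\ell)$. By Chebyshev's inequality, with $\mathrm P^j_\theta$-probability tending to one,

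$$d\mathrm P^j_\theta/d\mathrm P^j_{\theta'}\le\exp[\{\Delta^2(\theta,\theta')+o(1)\}\ell]. \tag{A.7}$$

**Lemma A.6.** *Let $\theta_j=\tilde\omega_j\theta'$ for $j\in S$ and $\theta_j=\tilde\omega_j\theta$ otherwise, where the signs $\tilde\omega_j$ are known. The largest probability of recovering the random set $S$ tends to zero in each of the following cases.*

*(i) Each cell belongs to $S$ independently with probability $\varpi\le1/2$, where $J\varpi=e^{\{a^2+o(1)\}\ell}$ for some $a\in(0,1]$, and $\Delta(\theta,\theta')<1+a$.*

*(ii) $S$ is a uniformly chosen singleton, and $\Delta(\theta,\theta')<1$.*

PROOF. Replacing $Y_i$ by $1-Y_i$ in suitable cells, we may assume that all $\tilde\omega_j=1$.

(i) Choose $\theta''$ on the segment from $\theta$ to $\theta'$ with $\Delta_1=\Delta(\theta'',\theta)<1$ and $\Delta_2=\Delta(\theta'',\theta')<a$. Change the measure to $\mathrm P^j_{\theta''}$ and use (A.7). The Bayes error in cell $j$ is

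$$\int\min\{(1-\varpi)\,d\mathrm P^j_\theta,\ \varpi\,d\mathrm P^j_{\theta'}\}\ge e^{-o(\ell)}\min\{e^{-\Delta_1^2\ell},\ \varpi e^{-\Delta_2^2\ell}\}.$$

The right side multiplied by $J$ tends to infinity. The best recovery probability is the product of the cellwise success probabilities, so it tends to zero.

(ii) Let $\mathrm P_0$ be the law with $S$ empty, and take $\Delta^2(\theta,\theta')<\tau<1$. By (A.7), for any estimator $\widehat S$,

$$\mathrm P(\widehat S=S)\le J^{-1}\sum\nolimits_je^{\tau\ell}\,\mathrm P_0(\widehat S=\{j\})+o(1)\le e^{\tau\ell}/J+o(1)\to0.\qquad∎$$

*Selection as a change of measure.* Let $\mathbb Y=(Y_1,\dots,Y_n)$. Let $O_k$ consist of $\omega^{(k)}$ and the $n$ values of the leading variable of candidate $k$. Given $\mathbb Y$, the $O_k$ are i.i.d. Write $\mathbb P$ for the law of $(O_1,\mathbb Y)$.

**Lemma A.7.** *Let $\mathbb Q\ll\mathbb P$ give $\mathbb Y$ the same law as $\mathbb P$. Suppose that $R=d\mathbb Q/d\mathbb P$ depends only on the signs and the selection sample, and that $R/M\to0$ in $\mathbb Q$-probability. Then there are rules with the following property, up to an error $o(1)$ in total variation. The pair $(O_{\hat k},\mathbb Y)$ has law $\mathbb Q$, and, given $\mathbb Y$, $O_{\hat k}$ is independent of $\hat k$ and of the data on all other variables.*

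PROOF. Choose $t_n=o(M)$ with $\mathbb Q(R>t_n)\to0$. Accept each $k$ independently with probability $\min\{1,R(O_k,\mathbb Y)/t_n\}$. Select the first accepted candidate, or candidate 1 if there is none. For fixed signs, this choice is $\mathcal F$-measurable.

Let $\beta=\mathsf E_{\mathbb P}\{\min(R,t_n)|\mathbb Y\}$. Since $R$ is also the conditional density given $\mathbb Y$,

$$\mathbb Q(R\le t_n|\mathbb Y)\le\beta\le1 .$$

Thus $\beta\to1$ in probability. The conditional probability that no candidate is accepted is at most $\exp(-M\beta/t_n)$, which tends to zero in probability.

Now condition on $\mathbb Y$, on the first accepted index and on all other variables. Then $O_{\hat k}$ has density $\min(R,t_n)/\beta$ with respect to $\mathbb P(\cdot|\mathbb Y)$. This law is within $1-\beta$ of $\mathbb Q(\cdot|\mathbb Y)$ in total variation. ∎

Under these rules, $\hat k$ and the other variables act only as a randomization of the estimator. It is therefore enough to bound the probability of recovering $\omega$ from one variable under $\mathbb Q$.

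*Case 1: $\rho\le1$.* Take $\hat k=1$, so that $\mathbb Q=\mathbb P$. Apply Lemma A.6(i) with $\theta=(1,1)$, $\theta'=-\theta$, $\varpi=1/2$ and $a=1$. Its condition holds because $\Delta(\theta,\theta')=2r<2$.

In the remaining cases $\rho>1$, which implies $\kappa>0$ and $r<\rho$. We define $\mathbb Q$ from a number $\vartheta\in[-1,1]$ and a random set $S$ independent of the uniform sign vector $\omega$. Put

$$\theta_j=\omega_j(1,1)\ \text{ for }j\notin S,\qquad \theta_j=\omega_j(\vartheta,1)\ \text{ for }j\in S .$$

Only the selection sample is altered, and the law of $\mathbb Y$ is unchanged.

Let $\tilde\omega$ be $\omega$ with its signs reversed on $S$. It is independent of $S$, and we reveal it to the estimator. Recovering $\omega$ is then the same as recovering $S$ in Lemma A.6, with $\theta=(1,1)$ and $\theta'=(-\vartheta,-1)$. Writing $\Delta_0=rp(1-\vartheta)\in[0,2rp]$, we have

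$$\Delta^2(\theta,\theta')=(2rp-\Delta_0)^2+(2rq)^2. \tag{A.8}$$

*Case 2: $\rho>1$ and $\gamma=0$.* Since $r<\rho$, equation (5) allows a choice of $\vartheta$ for which $\Delta_0<a_1$ and (A.8) is less than one. Let $S$ be a uniform singleton. Lemma A.6(ii) then applies.

Here $R=J^{-1}\sum_jR_j$, where $R_j$ is the likelihood ratio of $\omega_j(\vartheta,1)$ to $\omega_j(1,1)$ in cell $j$. Under $\mathbb Q$, the term with $j\in S$ is at most $e^{\{\Delta_0^2+o(1)\}\ell}$ with probability tending to one, by (A.7). Every other term has conditional mean one. Hence

$$R\le e^{\{\Delta_0^2-1+o(1)\}\ell}+O_{\mathbb Q}(1).$$

Since $\Delta_0^2-1<\kappa$ and $M\to\infty$, Lemma A.7 applies.

*Case 3: $\rho>1$ and $\gamma>0$.* Now $2rq<1+a_2$. Choose $a\in(0,a_2)$ with $2rq<1+a$. Take $\vartheta=-1$, and include each cell in $S$ independently with probability $e^{a^2\ell}/J$. By (A.8), $\Delta(\theta,\theta')=2rq$, so Lemma A.6(i) applies.

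By convexity of the Kullback–Leibler divergence,

$$\mathsf E_{\mathbb Q}(\log R)_+\le1+\mathrm{KL}(\mathbb Q\|\mathbb P)\le1+C\ell\,\mathsf E|S|=o(\log M).$$

Markov's inequality shows that Lemma A.7 applies.

In all three cases, the probability of recovery tends to zero. ∎

### A.5. Proofs of Proposition 1 and Corollary 1

For Proposition 1, let $Y$ be a fair coin independent of i.i.d. uniform predictors, so that every $m_1$ is zero. Lemma A.7 holds for this law with the same proof, the signs being absent. Under $\mathbb Q$, give the selection pairs the density

$$1+(2y-1)\,Au\,(nh)^{-1/2}\big[K\{(x-1/4)/h\}-K\{(x-3/4)/h\}\big],$$

where $A$ is a constant. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)=O(\log n)=o(\log M)$, so the lemma applies as in Case 3.

Under $\mathbb Q$, the variable $U(1/4)$ has mean $\{Ap\|K\|_2+o(1)\}u$, the variable $V(1/4)$ has mean zero, and both have bounded variance. By (A.1), which holds for all candidates at once, the selected candidate satisfies

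$$\widehat m_{\rm F}(1/4)/\{u\hat\sigma_n(1/4)\}\to A\lambda\|K\|_2$$

in probability. Taking $A$ large proves the proposition.

For Corollary 1, the list has at most $d\,\bar d^{\,d}$ members and $\bar d$ distinct leading variables. In (i), apply Theorem 2 with $\kappa=\infty$ and $\gamma=0$, and Theorem 3 with $M=\lfloor n^{2/5}\rfloor$.

The first part of (ii) follows from Theorem 2, because $\mathcal E>1-\lambda$ whenever $\gamma<1$. For the second part, Theorem 3 applies with every $\gamma\in(0,1)$, and $\mathcal E\to1-\lambda$ as $\gamma\to1$. The matching upper bound is Theorem 2 with $M=1$, applied to the hold-out sample conditionally on $\mathcal F$. ∎
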